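\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\Int}{\mathit{int}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\hK}{\hat{K}}
\newcommand{\fm}[1]{\mathsf{#1}}

\title{Topological Announcements with Agential Sources:\\ Decidable on Metrizable Spaces,\\ Second-Order on Hausdorff Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the topological semantics for public announcements of \citet{Bj} to several agents who share a topology, each of whom may hold any open neighborhood of the actual world, within the public range, as private evidence. Announcements have sources, and the interior modality becomes definable: it expresses knowability by the announcer. We then determine what happens when epistemic effort is added. On metrizable spaces, effort, announcements, and higher-order knowledge can be effectively eliminated in favor of the Cantor derivative and counting. The logic of these spaces is decidable, as is the logic of each Euclidean space. On Hausdorff spaces, and on all spaces, validity is many-one equivalent to validity in full second-order logic, already with one hearer, one announcer, and one effort modality.
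\end{abstract}

\section{Introduction}

An announcement involves at least two parties: someone who has evidence, and someone who learns from it. Subset space semantics \citep{DMP} keeps track of only one of them. Formulas are evaluated at a world $x$ together with a set $U$ of worlds that a single agent has not ruled out, and \emph{epistemic effort} is modeled by shrinking $U$. When the available sets form a topology, the resulting logic is decidable \citep{Geo,DMP}.

\citet{Bj}, revising a proposal of \citet{WAa}, interprets public announcements in this setting using the interior operator: $\phi$ can be announced at the interior points of its extension, and the announcement shrinks $U$ to that interior. He observes that the associated modality $\fm{int}$ differs from the usual notion of knowability, $\Diamond K$, and closes with two questions. How are these two notions related, and more generally, how is effort related to announcement? And can $\fm{int}$ be explained as knowability by a \emph{third party}, in a multi-agent logic where announcements have sources?

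For a lone agent, the first question was answered by \citet{BOV}: effort adds no expressive power to $K$ and $\fm{int}$. Multi-agent subset space logics have been proposed by \citet{WAb} and by \citet{DKO}. The latter authors give an infinitary axiomatization of a topological logic of arbitrary announcements. In their models each agent is assigned a partition, while $\fm{int}$ remains a primitive, attached to no agent.

This article takes up the two questions together. We keep Bjorndahl's models and let the open set that witnesses $\fm{int}(\phi)$ be somebody's state of knowledge. There is a hearer, whose range is public, and any finite number of potential announcers with private ranges. All agents share one topology, there is no prior restriction on which open evidence they may hold, and an announcement conveys a set of worlds. Bjorndahl's semantics can then be \emph{derived} from the standard semantics for announcements (Proposition \ref{pro:der}).

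Our main results show that the resulting logic depends drastically on the separation properties of the space. On metrizable spaces it admits quantifier elimination and is decidable, even with public effort, private effort, distributed knowledge, and quantification over what an agent could reveal (Theorem \ref{thm:met}). On Hausdorff spaces it is as complex as full second-order logic, so it has no recursive axiomatization (Theorem \ref{thm:sol}). For this it is enough to add a single knowledge operator, for the announcer, to the decidable logic of knowledge and effort.

The closest precedent is the theorem of \citet{FZ} that the topological language $\mathcal{L}_t$ has a decidable theory over $T_3$ spaces and an undecidable one over Hausdorff spaces. That theorem does not apply here. The language $\mathcal{L}_t$ quantifies only over ``sufficiently small'' neighborhoods, whereas effort quantifies over open sets with no monotonicity restriction. Unrestricted quantification over open sets is undecidable already in the plane \citep{Grz}, so the positive result has to exploit the particular way in which agents see one another.

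Section \ref{sec:pre} reviews the background. Section \ref{sec:sem} motivates and defines the semantics. Section \ref{sec:tch} proves the two theorems, and Section \ref{sec:dis} discusses them.

\section{Preliminaries} \label{sec:pre}

\subsection{Topological Subset Models}

A \textbf{model} $\X = (X,\mathcal{T},v)$ is a nonempty topological space with a valuation $v$, assigning an arbitrary subset of $X$ to each primitive proposition. In the single-agent semantics, formulas are evaluated at pairs $(x,U)$ with $x \in U \in \mathcal{T}$. The operator $K$ quantifies over the points of $U$, and the effort modality $\Box$ over the open $U'$ with $x \in U' \subseteq U$. Write $\val{\phi}^U$ for the set of $y \in U$ such that $(y,U) \models \phi$. Bjorndahl's clauses are
$$
\begin{array}{lcl}
(x,U) \models \fm{int}(\phi) & \text{iff} & x \in \Int\val{\phi}^U\\
(x,U) \models [\phi]\psi & \text{iff} & x \in \Int\val{\phi}^U \text{ implies } (x,\Int\val{\phi}^U) \models \psi.
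\end{array}
$$

\subsection{Languages for Topology}

The \textbf{derivative} $dB$ of $B \subseteq X$ is the set of accumulation points of $B$. In a metrizable space, $dB$ is closed and equals $d(\cl\,B)$. A \textbf{local formula} is built from primitive propositions using the Boolean connectives and $d$; it defines a subset of each model. A \textbf{counting sentence} is a Boolean combination of statements ``at least $j$ points satisfy $\eta$'', with $\eta$ local.

The two-sorted language $\Ltwo$ has quantifiers over points and over open sets. Its atomic formulas are $x = y$, $x \in W$, and $p(x)$.

A space is \textbf{$\sigma$-discrete} if it is a countable union of closed discrete subsets. Every subset of a metric space has a dense $\sigma$-discrete subset: take a maximal $1/j$-separated subset for each $j$. We use the following known results.

\begin{enumerate}[(F1)]
\item A nonempty $\sigma$-discrete metrizable space has covering dimension zero, and so embeds in $\kappa^\omega$ for some discrete $\kappa$ \citep[Sections 7.2--7.3]{Eng}. Every countable metrizable space embeds in $\mathbb{Q}$.
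\item From a monadic second-order sentence about labeled trees of arbitrary branching, one can compute an equivalent parity automaton of the following kind \citep{Wal,CFVZ}. It has a finite set $Q$ of states, and for each state $q$ and label $\lambda$ a first-order sentence $\delta(q,\lambda)$ with equality whose predicates are the states. Acceptance means that Eve wins the following game, started at the root in the initial state. At a node with label $\lambda$, in state $q$, Eve marks each child with a set of states so that the set of children satisfies $\delta(q,\lambda)$. Adam then picks a child and one of its states. A player who cannot move loses, and infinite plays are decided by a parity condition on states.
\item The monadic second-order theory of $(\mathbb{Q},<)$ is decidable \citep{Rab}. So is satisfiability of first-order sentences in expansions of $(\mathbb{R},<)$ by arbitrary unary predicates \citep{BG}. In the modal language with $d$ and the difference modality (``at some other point''), the spaces $\mathbb{R}^m$ with $m \geq 2$ all have the same logic. It is finitely axiomatized and has the finite model property, and hence is decidable \citep{KS}.
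\end{enumerate}

\section{Announcements with Sources} \label{sec:sem}

\subsection{Motivation}

\begin{example}[The Interceptor] \label{exa:int}
We adapt an example of \citet{Bj}. A probe has landed at a point $x$ of a rectangular room $X$. The proposition $b$, that a wall hides the target from the probe, is true in only part of the room. The hearer has received no data, so his range is $X$. A third party has intercepted a measurement: an open rectangle $V$ with $x \in V \subseteq v(b)$. She is aware that the hearer has received nothing.

She therefore knows the Moore sentence $\mu = b \land \lnot Kb$, which the hearer can never know. Expressing this requires both ranges: her knowledge quantifies over $V$, while the $K$ in $\mu$ refers to $X$. The hearer does not know which rectangle she holds. If she announces $\mu$, he learns only that her evidence is \emph{some} open subset of $v(b)$. \qed
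\end{example}

As \citet{DKO} point out, evaluating formulas at tuples of ranges runs into a difficulty: a world that one agent considers possible may lie outside another's range. The example suggests the remedy, which is that of local-state semantics \citep{FHMV}. An agent's knowledge should quantify over the other agents' possible ranges as well as over worlds.

\subsection{Formal Semantics}

Fix $n \geq 1$. Besides the hearer there are agents $1,\dots,n$. The language is generated by
$$\phi ::= p \mid \lnot\phi \mid \phi \land \phi \mid K_G\phi \mid \Box\phi \mid \Box_i\phi \mid [i{:}\phi]\phi \mid [i{:}{*}]\phi,$$
where $1 \leq i \leq n$ and $G \subseteq \{1,\dots,n\}$. We write $K$ for $K_\emptyset$ and $K_i$ for $K_{\{i\}}$. The duals of $K, K_i, \Box, \Box_i$ are $\hK, \hK_i, \Diamond, \Diamond_i$.

A \textbf{scenario} is a tuple $s = (x,U,V_1,\dots,V_n)$, where $U$ and the $V_i$ are open and $x \in V_i \subseteq U$. We call $U$ the \textbf{public range} and $V_i$ the \textbf{private range} of $i$. For any set $Z$ containing $x$, let $s|Z$ be the result of intersecting every range with $Z$. Let $\val{\phi}^U$ be the set of $y \in U$ such that $\phi$ holds at every scenario with point $y$ and public range $U$. Set $s \models p$ iff $x \in v(p)$, interpret the Boolean connectives as usual, and let
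$$
\begin{array}{lcl}
s \models K_G\phi & \text{iff} & \phi \text{ holds at every scenario } (y,U,W_1,\dots,W_n)\\
&& \text{with } W_i = V_i \text{ for all } i \in G\\
s \models \Box\phi & \text{iff} & s|U' \models \phi \text{ for all open } U' \text{ with } x \in U' \subseteq U\\
s \models \Box_i\phi & \text{iff} & \phi \text{ holds whenever } V_i \text{ is replaced by an open } V'\\
&& \text{with } x \in V' \subseteq V_i\\
s \models [i{:}\phi]\psi & \text{iff} & V_i \subseteq \val{\phi}^U \text{ implies } s|\Int\val{\phi}^U \models \psi\\
s \models [i{:}{*}]\psi & \text{iff} & s|U' \models \psi \text{ for all open } U' \text{ with } V_i \subseteq U' \subseteq U.
\end{array}
$$
Thus $K$ is the hearer's knowledge, which is also common knowledge, and $K_G$ is distributed knowledge. The modalities $\Box$ and $\Box_i$ are public and private effort. Read $[i{:}\phi]$ as ``after $i$ announces $\phi$'', and $[i{:}{*}]$ as ``after $i$ reveals any open set that she knows to contain the actual world''. Each formula has an evident translation into $\Ltwo$. A formula is \textbf{valid} on a class of spaces if it holds at all scenarios of all models based on them.

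Call a formula \textbf{public} if its truth does not depend on the private ranges. Primitive propositions and formulas $K\phi$ are public, and public formulas are closed under the Boolean connectives and $\Box$. Let $M_U$ be the Kripke model whose worlds are the scenarios with public range $U$, with the relations used in the clause for $K_G$.

\begin{proposition} \label{pro:der}
Let $\phi$ and $\psi$ be public, and let $U' = \Int\val{\phi}^U$.
\begin{enumerate}[(a)]
\item $s \models \Diamond_i K_i\phi$ iff $x \in U'$.
\item $s \models \Box_i[i{:}\phi]\psi$ iff $x \in U'$ implies $s|U' \models \psi$.
\item Delete from $M_U$ the worlds where $K_i\phi$ fails, as in \citet{Pla}. Then $s \mapsto s|U'$ is a bounded morphism from the remaining model onto $M_{U'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $V_i$ is open, $K_i\phi$ holds iff $V_i \subseteq U'$. Parts (a) and (b) follow, because $V_i$ can be shrunk to a subset of $U'$ exactly when $x \in U'$. In (c), the map clearly preserves the valuation and the relations. Suppose that $s$ survives, and that $(y,U',W_1,\dots,W_n)$ is $G$-related to $s|U'$. Replace $U'$ by $U$, and $W_j$ by $V_j$ for $j \in G$. The result survives, is $G$-related to $s$, and is mapped to the given scenario. The case $G = \emptyset$ gives surjectivity.
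\end{proof}

So $\fm{int}(\phi)$ is $\Diamond_i K_i\phi$, and Bjorndahl's update is the ordinary update by the announcer's knowledge. In Example \ref{exa:int}, $\Diamond_1 K_1\mu$ is true and $\Diamond K\mu$ is false. But effort is no longer reducible to $K$ and $\fm{int}$.

\begin{example}[The Two Suspects] \label{exa:sus}
Consider the public formula
$$K\big(\hK_1 p \to \Box(\hK p \to \hK_1 p)\big).$$
Roughly, it says that if the announcer has not ruled out $p$, then no public evidence lets her do so ahead of the hearer. With public range the whole space, it is true in the discrete model $\{x,a\}$ with $v(p) = \{a\}$. It is false in the discrete model $\{x,a,a'\}$ with $v(p) = \{a,a'\}$: let her range be $\{x,a\}$ and the public evidence be $\{x,a'\}$. Identifying $a$ with $a'$ preserves all formulas built from $K$ and $\fm{int}$. So two agents together can count. \qed
\end{example}

\section{Technical Results} \label{sec:tch}

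Given a scenario $s$ of $\X$, let $\X_s$ be the expansion of $\X$ by fresh propositions $h,u,u_1,\dots,u_n$ naming $\{x\},U,V_1,\dots,V_n$.

\begin{theorem} \label{thm:met}
Let $n \geq 1$.
\begin{enumerate}[(a)]
\item From each formula $\phi$ one can compute a counting sentence $\phi^\#$ such that, for every metrizable model $\X$ and scenario $s$, we have $(\X,s) \models \phi$ iff $\X_s \models \phi^\#$.
\item Validity on metrizable spaces is decidable, and coincides with validity on countable metrizable spaces.
\item For each $m \geq 1$, validity on $\mathbb{R}^m$ is decidable. The same formulas are valid for all $m \geq 2$.
\end{enumerate}
\end{theorem}

\begin{theorem} \label{thm:sol}
Let $n \geq 1$. The following hold for the full language, and also for the fragment whose only modalities are $K$, $K_1$, and $\Box$.
\begin{enumerate}[(a)]
\item Validity on all spaces, on Hausdorff spaces, and on Alexandrov spaces are each many-one equivalent to validity in full second-order logic.
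\item Validity on second-countable Hausdorff spaces is undecidable. Validity on finite spaces is not recursively enumerable.
\end{enumerate}
\end{theorem}

\subsection{Metrizable Spaces}

The plan is to show that a formula cannot distinguish a metrizable model from any sufficiently dense subspace. We then choose a subspace so uniform that its $\Ltwo$ theory is determined by counting. The first lemma finds such a subspace. It is a topological relative of the selection of maximal points in \citet{Fine}.

\begin{lemma}[Coloring Lemma] \label{lem:col}
Suppose given local formulas whose extensions $B_1,\dots,B_r$ partition every model. One can compute a finite set $C$ of colors, a map $\acc: C \to 2^C$, and a local formula for each $a \in C$, whose extensions $H_a$ in any metrizable model satisfy the following.
\begin{enumerate}[(a)]
\item The $H_a$ are pairwise disjoint, and each lies in a $B_i$, with $i$ depending only on $a$.
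\item $B_i \cap \bigcup_a H_a$ is dense in $B_i$, for each $i$.
\item If $y \in H_a$, then $y \in dH_b$ iff $b \in \acc(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We color points in stages $t = 0,\dots,r-1$. Let $H^{<t}$ be the set of points colored before stage $t$, and let
$$R_t = \bigcup_i \big(B_i \setminus \cl(B_i \cap H^{<t})\big).$$
The sets $R_t$ decrease, $R_0 = X$, and $R_t$ is disjoint from $H^{<t}$. At stage $t$, for $x \in R_t$, put
$$I(x) = \{i : x \in d(B_i \cap R_t)\}, \qquad J(x) = \{a \text{ of an earlier stage} : x \in dH_a\}.$$
Let $L_t$ be the set of points of $R_t$ at which the function $(I,J)$ on $R_t$ is locally constant. Give $x \in L_t \cap B_i$ the color $(t,i,I(x),J(x))$. There are finitely many possible colors, each defined by a local formula independent of the model. Part (a) is clear.

The set $L_t$ is open in $R_t$. It is also dense in $R_t$. Indeed, in a nonempty relatively open set choose $x$ minimizing $|I(x)| + |J(x)|$. Since derivatives are closed, nearby points $y$ have $I(y) \subseteq I(x)$ and $J(y) \subseteq J(x)$, and minimality gives equality.

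For (c), let $x$ have color $(t,i,I,J)$. It has a neighborhood in which every point of $R_t$ belongs to $L_t$ and has the values $I,J$. Points colored later lie in $R_t \setminus L_t$, so they miss this neighborhood. The colors accumulating at $x$ are therefore exactly those in
$$\acc(t,i,I,J) = J \cup \{(t,i',I,J) : i' \in I\}.$$

For (b), we show that $R_r = \emptyset$. Let $S_t(x) = \{i : x \in \cl(B_i \cap H^{<t})\}$. If $x \in R_t \cap B_i$, then $i \notin S_t(x)$, so it suffices to show that $|S_t(x)| \geq t$ on $R_t$. This is trivial for $t = 0$. Let $x \in R_{t+1}$. All $y$ near $x$ satisfy $S_{t+1}(y) \subseteq S_{t+1}(x)$, and by density some such $y$ lies in $L_t$, say in $B_i$. Then $S_{t+1}(y)$ contains $S_t(y)$ and also $i \notin S_t(y)$. By induction it has at least $t+1$ elements.
\end{proof}

Consider a nonempty space $Y$ partitioned into color classes $Y_a$, for $a \in C$. Say that $Y$ \textbf{obeys} $\acc$ if the colors accumulating at any point of color $a$ are exactly those in $\acc(a)$. The \textbf{$T$-census} of $Y$ is the vector $(\min(|Y_a|,T))_{a \in C}$.

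\begin{lemma}[Census Lemma] \label{lem:cen}
Let $\theta$ be an $\Ltwo$ sentence with predicates for the colors. One can compute $T \geq 1$ such that, for $\sigma$-discrete metrizable spaces obeying $\acc$, the truth value of $\theta$ is a computable function of $\acc$ and the $T$-census. If $\theta$ holds in such a space, then it holds in a countable metrizable colored space.
\end{lemma}

\begin{proof}
We first represent such a space $Y$ by a tree, for an arbitrary $T \geq 1$. Write $Y = \bigcup_t D_t$ with each $D_t$ closed and discrete. By (F1), regard $Y$ as a subspace of $\kappa^\omega$, and call the nonempty traces of basic cylinders \emph{balls}. Balls are clopen, any two are nested or disjoint, and each is contained in only finitely many others.

Given an open set $O$ and a closed discrete set $F \subseteq O$, we \emph{split $O$ along $F$} as follows. For each $z \in O$, say of color $a$, choose a ball $B(z) \subseteq O$ around $z$ such that $B(z) \setminus \{z\}$ misses $F$ and contains only colors in $\acc(a)$. The maximal balls among these partition $O$. For each of them, designate one $z$ for which it is $B(z)$ as its \emph{center}. Every point of $F$ is then a center.

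Split $Y$ along $D_0$ together with $\min(|Y_a|,T)$ points of each color $a$. This gives the centers of generation $0$. Let $y$ be a center of generation $t$ and color $a$. Choose a neighborhood basis of balls
$$B(y) = B_0(y) \supseteq B_1(y) \supseteq \cdots$$
such that each \emph{ring} $B_j(y) \setminus B_{j+1}(y)$ contains at least $T$ points of each color in $\acc(a)$. This is possible because those colors accumulate at $y$. Split each ring along its intersection with $D_{t+1}$ together with $T$ points of each such color. This gives centers of generation $t+1$. Every point of $D_t$ is a center by generation $t$, so every point of $Y$ is a center exactly once.

The tree has a root and nodes $(y,j)$ for $y \in Y$ and $j \in \mathbb{N}$. The children of the root are the $(y,0)$ with $y$ of generation $0$. The children of $(y,j)$ are $(y,j+1)$ and the $(z,0)$ with $z$ a center from the splitting of $B_j(y) \setminus B_{j+1}(y)$. If $y$ has color $a$, label $(y,j)$ by $(a,\min(j,1))$. The root has a label of its own.

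Identify $y$ with $(y,0)$. Then $B_j(y)$ consists of $y$ and the points descending from $(y,j)$. A set is open iff it contains some $B_j(y)$ for each of its points $y$. Hence $\theta$ translates into a monadic second-order sentence about the tree, and the translation does not depend on $T$. Take the automaton for this sentence given by (F2). Let $r \geq 1$ bound the quantifier ranks of the $\delta(q,\lambda)$, and now fix $T = r2^{|Q|}$.

Count children up to $T$. The numbers of children of the root with each label are given by the census. A node labeled $(a,0)$ or $(a,1)$ has one child labeled $(a,1)$, at least $T$ children labeled $(b,0)$ for each $b \in \acc(a)$, and no others.

We claim that any two trees with these counts are both accepted or both rejected. Eve transfers a winning strategy from the first to the second, maintaining a pair of nodes with the same label and state. She copies her marking of the children label by label. If fewer than $T$ children have the label, she uses a bijection. Otherwise some set of states marks at least $r$ of them. If $S \subseteq Q$ marks $n_S$ of them, she uses $S$ on $\min(n_S,r)$ children in the second tree, and marks the remaining ones with a set for which $n_S \geq r$. Each set of states now marks equally many children in both trees, counting up to $r$, so $\delta(q,\lambda)$ is preserved. Any move by Adam in the second tree is matched by a move with the same label and state in the first. This proves the claim.

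We may therefore use the tree in which every count ``at least $T$'' is exactly $T$. It is finitely branching and regular, so acceptance is decided by solving a finite parity game. Moreover, its sets $B_j(y)$ form a countable clopen basis for a Hausdorff topology on its countably many points. This space is metrizable, and satisfies $\theta$ iff the tree is accepted.
\end{proof}

Fix a finite set $P$ of primitive propositions and a metrizable model $\X$. We define finite partitions $\B_k$ of $X$, given by local formulas computable from $P$ and $k$. Let $\B_0$ partition points by their valuation on $P$. Apply Lemma \ref{lem:col} to $\B_k$, obtaining sets $H_a$, and let $\B_{k+1}$ refine $\B_k$ by membership in the sets $dH_a$.

Call $Z \subseteq X$ \textbf{$k$-dense} if $Z \cap B$ is dense in $B$ for every $B \in \B_k$. A $(k+1)$-dense set is $k$-dense. A \textbf{$k$-skeleton} is a set $Y = \bigcup_a Y_a$, where $Y_a$ is a dense $\sigma$-discrete subset of the set $H_a$ obtained from $\B_k$. A $k$-skeleton is $k$-dense, and its colors determine the valuation on $P$. It obeys $\acc$, since $dY_a = dH_a$. Also $\min(|Y_a|,T) = \min(|H_a|,T)$ for finite $T$, since $Y_a = H_a$ whenever $Y_a$ is finite.

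\begin{lemma}[Exchange Lemma] \label{lem:exc}
Let $y$ and $y'$ lie in the same class of $\B_{k+1}$, let $Y$ be a $k$-skeleton, and let $Z = Y \cup \{y,y'\}$. In the subspace $Z$, the points $y$ and $y'$ satisfy the same $\Ltwo$ formulas over $P$ whose parameters are open sets containing both points.
\end{lemma}

\begin{proof}
Assume $y \neq y'$, and give both points a new color $\star$. This does not change where the old colors accumulate. The two points have the same valuation on $P$, and the same set of colors accumulates at each; call it $\acc(\star)$. By (F1), choose disjoint clopen neighborhoods $N \ni y$ and $N' \ni y'$ in $Z$, contained in all the parameters, whose other points have colors in $\acc(\star)$.

Both $N$ and $N'$ obey $\acc$. Each has one point of color $\star$, infinitely many of each color in $\acc(\star)$, and no others. By Lemma \ref{lem:cen}, $(N,y)$ and $(N',y')$ satisfy the same $\Ltwo$ formulas. So Duplicator wins each finite Ehrenfeucht--Fra\"iss\'e game between them.

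Now $Z$ is the topological sum of $N$, $N'$, and a remainder, and an open subset of $Z$ is just a choice of an open subset of each. In the game between $(Z,y)$ and $(Z,y')$, Duplicator plays $N$ against $N'$, plays $N'$ against $N$, and copies moves in the remainder. This wins, and it respects the parameters because each contains all of $N \cup N'$.
\end{proof}

Define the \textbf{depth} of a formula by $\mathit{dp}(p) = 0$, $\mathit{dp}(K_G\phi) = \mathit{dp}(\phi)+1$, and $\mathit{dp}([i{:}\phi]\psi) = \max(\mathit{dp}(\phi)+1,\mathit{dp}(\psi))$. Every other operator takes the maximum depth of its arguments.

\begin{lemma}[Subspace Lemma] \label{lem:sub}
Let $\phi$ be a formula over $P$ of depth at most $k$, and let $Z$ be $k$-dense. For every scenario $s$ whose point lies in $Z$, we have $(\X,s) \models \phi$ iff $(Z,s|Z) \models \phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $k$ and $Z$ at once. Primitive propositions and Boolean connectives are immediate. If $O_1 \subseteq O_2$ are open in $X$, then the open subsets of $Z$ between $O_1 \cap Z$ and $O_2 \cap Z$ are exactly the traces of the open sets between $O_1$ and $O_2$: replace $W$ by $(W \cup O_1) \cap O_2$. This handles $\Box$, $\Box_i$, and $[i{:}{*}]$.

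For the remaining cases, suppose that the lemma holds for $\phi$, of depth at most $k$. Fix $G$, $U$, and $V_i$ for $i \in G$, and put $O = U \cap \bigcap_{i \in G} V_i$. Let $F$ be the set of $y \in O$ such that $\phi$ holds at every scenario with point $y$ and these ranges. Define $F^Z$ in the same way in a subspace $Z$, using the traces of the ranges. By the inductive hypothesis,
\begin{equation} \label{eqn:tra}
F^Z = F \cap Z \quad \text{for every $k$-dense } Z.
\end{equation}

Let $y,y' \in O$ lie in the same class of $\B_{k+1}$, and take $Z$ as in Lemma \ref{lem:exc}. This $Z$ is $k$-dense. The set $F^Z$ is defined by an $\Ltwo$ formula whose only parameters are the traces of $U$ and of the $V_i$ with $i \in G$, and these all contain $y$ and $y'$. So $y \in F^Z$ iff $y' \in F^Z$. By (\ref{eqn:tra}), $y \in F$ iff $y' \in F$.

Now let $Z$ be any $(k+1)$-dense set. If an open $W \subseteq O$ contains a point outside $F$, then it contains a point of $Z$ in the same class of $\B_{k+1}$, which also lies outside $F$. Hence
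\begin{equation} \label{eqn:inc}
W \subseteq F \quad \text{iff} \quad W \cap Z \subseteq F^Z.
\end{equation}
Taking $W = O$ proves the case $K_G\phi$. For $[i{:}\phi]\psi$, take $G = \emptyset$, so that $F = \val{\phi}^U$. With $W = V_i$, (\ref{eqn:inc}) shows that the two preconditions agree. With $W$ arbitrary, it shows that the interior of $F^Z$ in $Z$ is $Z \cap \Int\,F$. So the updated scenarios correspond, and the inductive hypothesis for $\psi$ applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:met}]
(a) Let $k = \mathit{dp}(\phi)$, and let $P$ consist of the propositions in $\phi$ together with $h,u,u_1,\dots,u_n$. Let $\theta$ be the $\Ltwo$ sentence saying that the new propositions name a scenario at which $\phi$ holds. Take a $k$-skeleton $Y$ of $\X_s$. It contains the point $x$ of $s$, since $\{x\}$ is a class of $\B_0$. By Lemma \ref{lem:sub}, $(\X,s) \models \phi$ iff $Y \models \theta$. By Lemma \ref{lem:cen}, the latter is a computable function of the numbers $\min(|H_a|,T)$. Each $H_a$ is defined by a local formula, so each vector of such numbers is described by a counting sentence. Let $\phi^\#$ be the disjunction over the vectors that make $\theta$ true.

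(b) If $\phi$ is satisfiable in a metrizable model, then $\theta$ holds in a skeleton. By Lemma \ref{lem:cen} it holds in a countable metrizable model, and hence in a subspace of $\mathbb{Q}$. The statement that some nonempty subspace of $\mathbb{Q}$ satisfies $\theta$ under some valuation is a monadic second-order sentence about $(\mathbb{Q},<)$. It is decidable by (F3).

(c) A counting sentence can say that the new propositions name a scenario; for instance, $u$ is open iff no point satisfies $u \land d\lnot u$. By (a), it therefore suffices to decide satisfiability of counting sentences in $\mathbb{R}^m$. For $m = 1$ these are first-order sentences about the order, and (F3) applies.

For $m \geq 2$, pass to disjunctive normal form and introduce fresh propositions. Replace ``at least $j$ points satisfy $\eta$'' by the statement that $j$ disjoint fresh propositions each meet $\eta$. Replace its negation by the statement that $\eta$ is covered by $j-1$ fresh propositions, each true at no more than one point. These replacements preserve satisfiability in any given space and are expressible with $d$ and the difference modality. So (F3) applies again.
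\end{proof}

\subsection{Hausdorff Spaces and Arbitrary Spaces}

We now prove Theorem \ref{thm:sol}. The upper bound in (a) is routine. A space can be presented by its points and a basis, and the translation into $\Ltwo$, as well as the Hausdorff and Alexandrov conditions, can then be written in second-order logic. For the lower bounds we use only $K$, $K_1$, and $\Box$, so the ranges of agents other than $1$ can be ignored.

Consider first-order sentences $\theta$ with equality and binary relation symbols, among them $\varepsilon$ and $A$. We write $A(x)$ for $A(x,x)$. A structure is \textbf{full} if every subset of $A$ has the form $\{a \in A : a \mathrel{\varepsilon} b\}$ for some $b$. Second-order satisfiability reduces to the existence of a full model \citep{Hin}. One lets $A$ contain codes for tuples from the original domain, with binary projection relations, and replaces relation quantifiers by quantifiers over the elements $b$.

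Given $\theta$, we construct a modal formula that is satisfiable exactly when $\theta$ has a full model. There are three preparatory steps.

\paragraph{One sort for each variable.}
Assume that $\theta$ uses only the variables $x_3,\dots,x_\ell$, where $\ell \geq 5$, and has no subformula $x_i = x_i$. Let $I = \{1,\dots,\ell\}$. We pass to a language in which $x_i$ ranges over its own nonempty sort $M_i$, for $i \in I$. Its atomic formulas are $x_i \approx x_j$ for $i \neq j$, and $R(x_1,x_2)$ for each symbol $R$. Each is interpreted by an arbitrary relation between the two sorts involved. Obtain $\psi^\circ$ from $\psi$ by replacing $=$ with $\approx$, and $R(x_i,x_j)$ with
$$\exists x_1 \exists x_2 (x_1 \approx x_i \land x_2 \approx x_j \land R(x_1,x_2)).$$
Let $\theta'$ be the conjunction of $\theta^\circ$ with the universal closures of
$$x_i \approx x_j \to x_j \approx x_i, \qquad x_i \approx x_j \land x_j \approx x_k \to x_i \approx x_k, \qquad \exists x_j\, (x_i \approx x_j),$$
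for all distinct $i,j,k$. A model of $\theta$ gives a model of $\theta'$, by taking every sort to be a copy of its domain.

Conversely, in a model of $\theta'$, regard $\approx$ as a graph on the disjoint union of the sorts. Each component meets every sort. Moreover, two elements of different sorts in one component are adjacent. To see this, note that a shortest path can use only two sorts, alternately, so it suffices to shorten a path $a \approx b \approx a' \approx b'$ of this kind. Take $c \approx a$ of a third sort. Then successively $c \approx b$, $c \approx a'$, $c \approx b'$, and $a \approx b'$.

Define the \textbf{quotient} structure on the set of components: $R$ holds of two components if it holds of some representatives in $M_1$ and $M_2$. By induction, $\psi^\circ$ holds of an assignment iff $\psi$ holds of its components in the quotient. In particular, the quotient satisfies $\theta$.

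\paragraph{Tests.}
It is convenient to dispense with the point of evaluation. A \textbf{test} is built from expressions $\hK p$ and $\hK_1 p$ using the Boolean connectives, $\Box$, and an operator $\forall$. Tests are evaluated at pairs $(N,V)$ of possibly empty open sets with $V \subseteq N$:
$$
\begin{array}{lcl}
(N,V) \models \hK p & \text{iff} & N \cap v(p) \neq \emptyset\\
(N,V) \models \hK_1 p & \text{iff} & V \cap v(p) \neq \emptyset\\
(N,V) \models \Box\chi & \text{iff} & (N',V \cap N') \models \chi \text{ for all open } N' \subseteq N\\
(N,V) \models \forall\chi & \text{iff} & (N,V') \models \chi \text{ for all open } V' \subseteq N.
\end{array}
$$

\begin{lemma} \label{lem:tes}
From a test $\chi$ one can compute a formula in $K$, $K_1$, and $\Box$ with the following properties. If the formula is satisfiable in $\X$, then $\chi$ holds at some pair $(U,V)$ of $\X$ with $U \neq \emptyset$. If $\chi$ holds at $(X,X)$, then the formula is satisfiable in $\X$ with one isolated point added.
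\end{lemma}

\begin{proof}
Let $o$ say that all propositions in $\chi$ are false, and let $O$ be the interior of its extension. The formula $\Diamond Ko$ holds exactly when the point of evaluation lies in $O$. Obtain $\chi^*$ from $\chi$ by replacing each $\forall(\cdot)$ with $K(\Diamond Ko \to \cdot)$.

We claim that if $x \in O$, and the pair $(N_0,V_0)$ agrees with $(N,V)$ outside $O$, then $(x,N,V) \models \chi^*$ iff $(N_0,V_0) \models \chi$. This follows by induction on subtests. The basic tests ignore $O$. For $\Box$ and $\forall$, match an open $W \subseteq N$ with $W \cap N_0$, and match an open $W_0 \subseteq N_0$ with $(W_0 \cup O) \cap N$, which contains $x$.

The required formula is $\Diamond Ko \land \chi^*$. For the second property, make every proposition false at the added point and evaluate there, with all ranges equal to the whole space.
\end{proof}

Call a set \textbf{irreducible} if it is nonempty and any two of its nonempty relatively open subsets meet. The idea of Example \ref{exa:sus} gives the following tests:
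\begin{align*}
\fm{dense}(p) &= \Box(\hK p \to \hK_1 p)\\
\fm{irr}(p) &= \hK p \land \forall(\hK_1 p \to \fm{dense}(p))\\
\fm{one}(p) &= \hK_1 p \land \Box(\hK_1 p \land \fm{dense}(p) \to \fm{irr}(p)).
\end{align*}
The first says that $V \cap v(p)$ is dense in $N \cap v(p)$, and the second that $N \cap v(p)$ is irreducible. The third says that $V \cap v(p)$ is irreducible. For one direction, instantiate the outer $\Box$ with $V$. For the other, use the facts that nonempty open subsets of irreducible sets are irreducible, and that a set with a dense irreducible subset is irreducible.

\paragraph{The encoding.}
Put
$$\pi_3 = (A(x_3) \to x_3 \mathrel{\varepsilon} x_5)^\circ, \qquad \pi_4 = (A(x_4) \to \lnot\, x_4 \mathrel{\varepsilon} x_5)^\circ.$$
Let $\Phi$ be the set of subformulas of $\theta'$, $\pi_3$, and $\pi_4$, written with $\lnot$, $\land$, and $\exists$. We use propositions $e_i$ for $i \in I$, propositions $b_\psi$ for $\psi \in \Phi$, and four more, $f,g,z,\iota$. For $J \subseteq I$, define
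\begin{align*}
\fm{sat} &= \Box\big(\hK z \land \Box(\hK z \to \hK_1\iota) \to \hK_1 z\big)\\
\fm{link} &= \forall\big(\hK_1 g \land \fm{sat} \to \textstyle\bigvee_{i} \hK_1 e_i\big)\\
\fm{tuple} &= \fm{link} \land \textstyle\bigwedge_{i} \fm{irr}(e_i)\\
\fm{code} &= \fm{link} \land \hK f \land \fm{irr}(e_5)\\
\fm{hit}(\psi,J) &= \Diamond\big(\fm{tuple} \land \hK b_\psi \land \textstyle\bigwedge_{j \in J} \hK_1 e_j\big).
\end{align*}
Write $\fm{hit}(\psi)$ for $\fm{hit}(\psi,I)$, and $\fm{one}$ for $\bigwedge_i \fm{one}(e_i)$. The tests $\fm{link}$, $\fm{tuple}$, and $\fm{code}$ depend only on $N$. The meaning of $\fm{link}$ will matter only when we build a Hausdorff model.

Let $\chi_\theta$ be the conjunction of the following tests.
\begin{enumerate}[(T1)]
\item $\Box\big(\hK e_i \to \Diamond(\hK e_i \land \bigwedge_{j \neq i} \lnot\hK e_j)\big)$, for $i \in I$.
\item $\forall(\fm{one} \to \xi)$, for each equivalence $\xi$ below whose formulas lie in $\Phi$:
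\begin{align*}
\fm{hit}(\psi) &\leftrightarrow \fm{hit}(\psi,\{i,j\}) \quad \text{for $\psi$ atomic in } x_i,x_j\\
\fm{hit}(\lnot\psi) &\leftrightarrow \lnot\fm{hit}(\psi)\\
\fm{hit}(\psi \land \psi') &\leftrightarrow (\fm{hit}(\psi) \land \fm{hit}(\psi'))\\
\fm{hit}(\exists x_i\psi) &\leftrightarrow \fm{hit}(\psi,I \setminus \{i\}).
\end{align*}
\item $\fm{hit}(\theta',\emptyset)$.
\item $\forall\big(\fm{one} \land \Diamond(\fm{code} \land \hK_1 e_5 \land \lnot\hK_1 e_j) \to \fm{hit}(\pi_j)\big)$, for $j = 3,4$.
\item $\forall\big(\lnot\fm{hit}(x_3 \approx x_4,\{3,4\}) \to \Diamond(\fm{code} \land \lnot\hK_1 e_3 \land \lnot\hK_1 e_4)\big)$.
\end{enumerate}

To read these tests in an arbitrary model, put $E_i = v(e_i)$. Among the irreducible relatively open subsets of $E_i$, having nonempty intersection is an equivalence relation. Call its classes the \textbf{cells} of sort $i$, and let $M_i$ be the set of these cells. An open set meets one member of a cell iff it meets every member, and in that case we say that it meets the cell.

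An open set $N$ satisfying $\fm{tuple}$ determines the tuple $\bar{a} \in \prod_i M_i$ with $N \cap E_i \in a_i$. Let $R_\psi$ be the set of tuples determined by those $N$ that also meet $v(b_\psi)$. Then
\begin{equation} \label{eqn:hit}
(X,V) \models \fm{hit}(\psi,J) \quad \text{iff} \quad \text{for some } \bar{a} \in R_\psi,\ V \text{ meets } a_j \text{ for all } j \in J.
\end{equation}

\begin{lemma} \label{lem:snd}
If $\chi_\theta$ holds at a pair $(U,V)$ in any model, then $\theta$ has a full model, which is finite if the space is finite.
\end{lemma}

\begin{proof}
Pass to the subspace $U$, so that $U = X$. By (T3), $R_{\theta'} \neq \emptyset$, so every $M_i$ is nonempty. By (T1), for each cell $a$ of sort $i$ we can fix an open set $W_a$ such that $W_a \cap E_i \in a$ and $W_a$ misses $E_j$ for $j \neq i$. For any set $\Sigma$ of cells, $V_\Sigma = \bigcup_{a \in \Sigma} W_a$ meets exactly the cells in $\Sigma$. When $\Sigma$ consists of the entries of a tuple $\bar{a} \in \prod_i M_i$, write $V_{\bar{a}}$ for this set. The pair $(X,V_{\bar{a}})$ satisfies $\fm{one}$, and it satisfies $\fm{hit}(\psi)$ iff $\bar{a} \in R_\psi$.

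Interpret each atomic $\psi \in \Phi$ in the variables $x_i,x_j$ by the projection of $R_\psi$ to $M_i \times M_j$. Apply (T2) at the sets $V_{\bar{a}}$. By (\ref{eqn:hit}) and induction, $R_\psi$ is exactly the set of assignments satisfying $\psi$, for every $\psi \in \Phi$. So $\theta'$ is true, and the quotient satisfies $\theta$.

For fullness, let $S$ be a subset of $A$ in the quotient. Let $\Sigma$ consist of the cells of sort $3$ whose components are in $S$, and the cells of sort $4$ whose components are not in $S$. Then $\fm{hit}(x_3 \approx x_4,\{3,4\})$ fails at $(X,V_\Sigma)$. By (T5), some $N$ satisfying $\fm{code}$ misses $V_\Sigma \cap (E_3 \cup E_4)$. Let $b$ be the cell of $N \cap E_5$, and $\beta$ its component.

Given a component $\alpha \in A$, choose $\bar{a}$ with $a_3,a_4 \in \alpha$ and $a_5 = b$. Then $V_{\bar{a}}$ meets $N \cap E_5$. If $\alpha \in S$, then $W_{a_3} \subseteq V_\Sigma$, so $V_{\bar{a}}$ misses $N \cap E_3$. By (T4), $\pi_3$ holds of $\bar{a}$, so $\alpha \mathrel{\varepsilon} \beta$. If $\alpha \notin S$, the same argument with sort $4$ shows that $\alpha \mathrel{\varepsilon} \beta$ fails. Thus $\beta$ codes $S$.
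\end{proof}

\begin{lemma} \label{lem:cmp}
If $\theta$ has a full model $M$, then $\chi_\theta$ holds at $(X,X)$ in an Alexandrov model, which is finite if $M$ is finite. It also holds at $(X,X)$ in a first-countable Hausdorff model, which is countable if $M$ is countable.
\end{lemma}

\begin{proof}
Regard $M$ as a model of $\theta'$. We define a set $E$ of upper points, a set $L$ of lower points, and a relation $<$ from $L$ to $E$.
\begin{itemize}
\item $E = M \times I$, and $e_i$ holds on $M \times \{i\}$.
\item Each $\bar{a} \in M^\ell$ is a lower point, lying below the points $(a_i,i)$. The proposition $b_\psi$ holds there iff $\bar{a}$ satisfies $\psi$.
\item Each $b \in M$ gives a lower point $w_b$, at which $f$ holds. It lies below $(b,5)$, below $(a,3)$ for those $a \in A$ for which $a \mathrel{\varepsilon} b$ fails, and below $(a,4)$ for those $a \in A$ with $a \mathrel{\varepsilon} b$.
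\end{itemize}
These propositions hold nowhere else. We first verify $\chi_\theta$ in any model containing $L \cup E$ with the following properties.
\begin{enumerate}[(i)]
\item $E$ is a discrete subspace.
\item If an open set $N$ satisfies $\fm{link}$, and $w \in N$ and $w < e$, then $e \in N$.
\item For each $w \in L$, some open set $N_w$ satisfies $\fm{link}$ and meets $L \cup E$ exactly in $\{w\} \cup \{e : w < e\}$.
\end{enumerate}

By (i), (T1) holds, cells are just points of $E$, and $\fm{one}$ says that $V$ contains exactly one point of each $E_i$. By (ii) and (iii), $R_\psi$ is the set of assignments satisfying $\psi$. So (T2) and (T3) follow from (\ref{eqn:hit}).

For (T4), let $V$ select the tuple $\bar{a}$, and let $N$ witness the $\Diamond$. Then $N$ contains some $w_b$. By (ii) and $\fm{irr}(e_5)$, we have $N \cap E_5 = \{(b,5)\}$, so $a_5 = b$. Since $(a_j,j) \notin N$, the point $w_b$ is not below $(a_j,j)$. This says exactly that $\pi_j$ holds of $\bar{a}$.

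For (T5), the antecedent says that the sets $S_j = \{a : (a,j) \in V\}$, for $j = 3,4$, are disjoint. By fullness, some $b$ codes $S_3 \cap A$. Then $N_{w_b}$ witnesses the consequent.

It remains to construct the two spaces. For the Alexandrov model, take $L \cup E$ with the upward closed sets as open sets, and make $g,z,\iota$ false everywhere. Then $\fm{link}$ is always true, and (i)--(iii) are clear.

For the Hausdorff model, add a separate \emph{connector} for each triple $(w,e,t)$ with $w < e$ and $t \in \mathbb{N}$. A connector consists of a point $\gamma$, points $c_m$, and isolated points $l_{m,j}$ and $r_{m,j}$, for $m,j \in \mathbb{N}$. The $k$th basic neighborhood of each remaining point consists of that point together with:
\begin{itemize}
\item for $c_m$, the points $l_{m,j}$ and $r_{m,j}$ of its connector with $j \geq k$;
\item for $\gamma$, the points $l_{m,j}$ of its connector with $m \geq k$;
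\item for $e \in E$, the points $r_{m,j}$ with $m \geq k$, from all connectors $(w,e,t)$;
\item for $w \in L$, the point $\gamma$ and all the $l_{m,j}$, from all connectors $(w,e,t)$ with $t \geq k$.
\end{itemize}
Each of these sets contains a basic neighborhood of each of its points. Any two distinct points have disjoint $k$th neighborhoods for large $k$. So the space is first-countable and Hausdorff, and (i) holds.

Let $g$ hold at the points $\gamma$, let $\iota$ hold at the $l_{m,j}$ and $r_{m,j}$, and let $z$ hold at the $c_m$ and on $E$. The subspace $v(z)$ is discrete. Hence $(N,V) \models \fm{sat}$ iff every point of $N \cap v(z)$ in the closure of $V \cap v(\iota)$ belongs to $V$.

For (ii), suppose that $w \in N$, $w < e$, and $e \notin N$. Then $N$ contains the point $\gamma$ of some connector $(w,e,t)$. This connector is open, and the only point of $v(z)$ in its closure but outside it is $e$. Its intersection $V$ with $N$ therefore satisfies $\fm{sat}$, meets $v(g)$, and misses $E$. So $N$ does not satisfy $\fm{link}$.

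For (iii), let $N_w$ consist of $w$, the upper points above $w$, all connectors $(w,e,t)$, and all the points $r_{m,j}$ in the space. This set is open. Suppose that an open $V \subseteq N_w$ satisfies $\fm{sat}$ and contains the point $\gamma$ of a connector $(w,e,t)$. For all large $m$, it contains every $l_{m,j}$. By $\fm{sat}$ it then contains $c_m$, and so some $r_{m,j}$. Thus $e$ is in the closure of $V \cap v(\iota)$, and $\fm{sat}$ gives $e \in V$. Hence $N_w$ satisfies $\fm{link}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sol}]
Apply Lemma \ref{lem:tes} to $\chi_\theta$. By Lemmas \ref{lem:snd} and \ref{lem:cmp}, the resulting formula is satisfiable in each of the three classes in (a) iff $\theta$ has a full model. This gives the lower bound in (a).

For (b), take $\theta$ in which $A$ and $\varepsilon$ do not occur. Any model of $\theta$ becomes full on setting $A = \emptyset$. A countable first-countable space is second-countable, so by the L\"owenheim--Skolem theorem our formula is satisfiable in a second-countable Hausdorff space iff $\theta$ is satisfiable. It is satisfiable in a finite space iff $\theta$ has a finite model. The theorems of Church and Trakhtenbrot now give the two claims.
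\end{proof}

\section{Discussion} \label{sec:dis}

Proposition \ref{pro:der} confirms the reading of the interior modality that \citet{Bj} suggested. His two notions of knowability are one notion applied to two agents: $\Diamond K$ for the hearer and $\Diamond_i K_i$ for the announcer. As long as the announcer appears only through $\fm{int}$, her evidence is chosen, used, and forgotten in a single step, and effort can be eliminated on every space \citep{BOV}. Once her evidence persists while the hearer learns more, one can ask how two independently chosen open sets overlap.

How much such questions can express depends on the space. In a metrizable model they reveal only the accumulation behavior of finitely many definable sets, and the sizes of such sets up to a finite bound. In a Hausdorff model they can describe power sets; the reduction yields, for example, a formula in $K$, $K_1$, and $\Box$ that is valid iff the continuum hypothesis holds. Among second-countable Hausdorff spaces the dividing assumption is regularity: the logic of the whole class is undecidable, while the regular members are metrizable and have a decidable logic. This adds to Bjorndahl's case for the importance of topology in modeling announcements.

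Several questions remain open. We have not given a Hilbert-style axiomatization of the metrizable logic or determined its complexity. We do not know what happens on all regular spaces, or on compact Hausdorff spaces. Finally, our agents share one topology, and their announcements convey only sets of worlds. It would be interesting to know how much of Theorem \ref{thm:met} survives when they have different means of observation, or can quantify over announcements about their own ignorance.

\end{document}
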